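\documentclass[acmsmall,nonacm]{acmart}

\newcommand{\sleeping}{\textsf{SLEEPING}}
\newcommand{\local}{\textsf{LOCAL}}
\newcommand{\tree}{\mathbb{T}}
\newcommand{\tow}{\mathbin{\uparrow\uparrow}}
\DeclareMathOperator*{\poly}{poly}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\out}{out}

\begin{document}

\title{One Color Fewer in the SLEEPING Model: $\Theta(\log^* n)$ Awake Rounds on Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the \sleeping\/ variant of the \local\/ model, a node pays only for the rounds in which it is awake. Dufoulon, Fraigniaud, Rabie, and Zheng showed that lists of $\deg+1$ colors allow coloring with $O(\log\log n)$ awake rounds and $\poly\!\log n$ rounds overall, with high probability. When the maximum degree $\Delta$ is constant, even $O(1)$ awake rounds suffice. What does it cost to give up the extra color? We determine this cost for every constant $\Delta\geq 3$. We prove that $\Delta$-coloring requires $\Omega(\log^* n)$ awake rounds in the worst case, even on trees, with randomization, and with no limit on the total number of rounds. We also give a deterministic algorithm that $\Delta$-colors every $K_{\Delta+1}$-free graph of maximum degree $\Delta$ with $O(\log^* n)$ awake rounds and $\poly\!\log n$ rounds overall. The best previous bounds on the awake complexity were $O(\log n)$ deterministically and $O(\log\log n)$ with randomization. Both results also hold for sinkless orientation.
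\end{abstract}

\maketitle

\section{Introduction}

We work in the \local\/ version of the \sleeping\/ model~\cite{CGP20}. The network is an $n$-node graph $G$ of maximum degree at most $\Delta$. Each node knows $n$, $\Delta$, and its own identifier, which is unique and has $O(\log n)$ bits. It distinguishes its incident edges by port numbers and, in a randomized algorithm, has private random bits. Rounds are synchronous, and all nodes start at round~1. In a round in which it is \emph{awake}, a node sends messages of arbitrary size, receives those of its awake neighbors, and computes. It then either terminates or chooses the next round in which it will be awake. In between it is \emph{sleeping}, and it neither sends nor receives. The \emph{round complexity} is the number of rounds until all nodes have terminated. The (worst-case) \emph{awake complexity} is the largest number of rounds in which any one node is awake.

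\subsection{Our Results}

Dufoulon, Fraigniaud, Rabie, and Zheng~\cite{DFRZ24} solve $(\deg+1)$-list-coloring with awake complexity $O(\log\log n)$ and round complexity $\poly\!\log n$, with high probability. We ask how far such a result can be pushed in the number of colors. The next problem in that direction is \emph{$\Delta$-coloring}. For $\Delta\ge3$, Brooks' theorem says that it has a solution whenever $G$ contains no $K_{\Delta+1}$. We also consider \emph{sinkless orientation}, in which the edges must be oriented so that every node of degree at least~3 has an outgoing edge.

For constant $\Delta$, a folklore schedule solves $(\deg+1)$-list-coloring with $O(1)$ awake rounds. One step of Linial's algorithm~\cite{Lin92} gives an auxiliary $O(\log n)$-coloring. The nodes then choose greedily, one auxiliary color per round, and each node wakes up only for its own turn and those of its neighbors. In particular, Linial's $\Omega(\log^* n)$ bound does not apply to awake complexity. We show that a constant is out of reach with one color fewer, however long the nodes are willing to wait.

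\begin{theorem}\label{thm:lower}
Let $\Delta\geq 3$. Suppose that, on every $n$-node tree of maximum degree at most $\Delta$ with identifiers $1,\dots,n$, a randomized algorithm has probability at least $1/2$ of producing a proper $\Delta$-coloring with no node awake for more than $k$ rounds. Then, whatever its round complexity,
\[
k+\log^*(k\Delta)\geq \log^* n-O(1),
\]
where the constant is absolute. In particular, $k\geq(1-o(1))\log^* n$ for constant $\Delta$. The same holds for sinkless orientation.
\end{theorem}

The bound is tight up to a factor depending on $\Delta$, and it is attained without randomization and in polylogarithmic time.

\begin{theorem}\label{thm:upper}
For every constant $\Delta\geq 3$, there is a deterministic algorithm that $\Delta$-colors the $K_{\Delta+1}$-free graphs of maximum degree at most $\Delta$ with
\begin{itemize}
\item $O(\log^* n)$ worst-case awake complexity;
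\item $\poly\!\log n$ round complexity.
\end{itemize}
The same bounds hold for sinkless orientation of all graphs of maximum degree at most $\Delta$.
\end{theorem}

The authors of~\cite{DFRZ24} close by asking whether an $\Omega(\log\log n)$ awake lower bound might hold for a large class of local problems. Our two problems are natural candidates, since they are the standard examples that need $\Omega(\log\log n)$ randomized \emph{rounds} on bounded-degree graphs. On these graphs, $\Theta(\log^* n)$ is exactly what remains of that bound once nodes may sleep.

\subsection{Related Work}

For constant $\Delta\ge 3$, both problems need $\Omega(\log\log n)$ randomized and $\Omega(\log n)$ deterministic rounds in the \local\/ model~\cite{BFH16,CKP16}. These bounds are matched in~\cite{GS17} for sinkless orientation and in~\cite{BBN25} for $\Delta$-coloring. The deterministic lower bound can also be derived from the games of Marks~\cite{Mar16,BCG22}. All these lower-bound proofs use the fact that a fast algorithm sees only a small ball. This fails in the \sleeping\/ model, where a message can cross a long path whose nodes each wake up twice.

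The \sleeping\/ model is due to Chatterjee, Gmyr, and Pandurangan~\cite{CGP20}. Barenboim and Maimon~\cite{BM21} showed that $O(\log n)$ awake rounds suffice for every decidable problem, and $O(\log\Delta+\log^*n)$ for a class of greedy problems that includes $(\Delta+1)$-coloring. Balliu et al.~\cite{BFOR24} obtained $O(\sqrt{\log n}\log^* n)$ for that class. For $\Delta$-coloring of bounded-degree graphs, we know of no earlier awake bound below the round complexity. Lower bounds are known for global problems~\cite{CDH18,BM21,AMP24}, for short messages~\cite{DPR26}, and, as a function of $\Delta$, for self-stabilizing maximal matching~\cite{Waw27}. None of them applies to our problems.

We borrow several ideas. Playing one game for each edge color comes from Marks~\cite{Mar16}. The backward induction in Lemma~\ref{lem:game} resembles arguments for collective coin flipping~\cite{GGL98} and the thresholds in~\cite{BFH16}. Lemma~\ref{lem:seal} is a large-deviation version of the induction behind the lower bounds on paths and rings~\cite{CDH18,AMP24}. To our knowledge, the fixed-point argument that joins these ingredients is new. Our tournament is a variant of the sequential greedy algorithm of~\cite{BKK23} for nodes of logarithmic degree. The new point is that clusters can run it with $O(1)$ awake rounds per node, and can iterate it. Finally, $\Delta$-coloring was reduced to a hypergraph version of sinkless orientation in~\cite{BBN25}. We give a self-contained reduction for constant $\Delta$, which uses the node splitting of~\cite{GS17} and the equally colored neighbors of~\cite{GHKM18}.

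\section{Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} in three steps.
\begin{itemize}
\item First, we surround one node with fictitious neighbors, called puppets, which make the algorithm fail with probability at least $3/4$. A fixed-point argument ensures that each puppet behaves, up to a bounded factor in probability, like an honest node whose other neighbors are again puppets.
\item Second, we show that information is very unlikely to cross a long path of honest nodes. It follows that the puppets rarely report anything from far away.
\item Third, we replace the puppets by honest nodes throughout a ball. This gives a real execution that fails with a probability depending only on $k$ and $\Delta$.
\end{itemize}
We use the parameters
\[
\theta=\frac1{8\Delta(k+1)},\qquad L=\theta^{-(k+1)},\qquad B=4\Delta^3L^2,\qquad C=4\Delta^2\,6^kB,
\]
and write $C\tow0=1$ and $C\tow(j+1)=C^{C\tow j}$.

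\subsection{States and Strategies}

For fixed $n$ there are finitely many instances. We may therefore bound the number of rounds by some $T$, and also bound the number of random bits per node, while keeping success probability at least $1/3$. A node that would exceed one of these bounds, or wake up more than $k$ times, stops with an arbitrary output. The \emph{seed} of a node consists of its identifier and its random bits. Fix any distribution $\mu$ on the finite set $\Omega$ of seeds. None of our estimates will depend on $T$, $\Omega$, or $\mu$.

Let $\tree$ be the infinite $\Delta$-regular tree with root $o$. Color its edges properly with $1,\dots,\Delta$, and use the color of an edge as its port number at both ends. We let an awake node read the full states of all its neighbors, even sleeping ones, as in~\cite{FJR26}. This only helps the algorithm.

Formally, the sets of \emph{states} are $\Sigma_0=\Omega$ and $\Sigma_t=\Sigma_{t-1}\cup(\{t\}\times\Sigma_{t-1}^{\Delta+1})$. A state $s$ determines an output $\out(s)\in\{1,\dots,\Delta\}$ and a next awake round $\nxt(s)\in\{1,\dots,T,\infty\}$. This round is later than the node's own wake-ups recorded in $s$, and is $\infty$ if there are already $k$ of them. On states that never arise in an execution, both functions are arbitrary subject to these rules. A \emph{history} is a sequence $x=(x_0,\dots,x_T)$ with $x_t\in\Sigma_t$. A node whose neighbors have histories $y^1,\dots,y^\Delta$ is \emph{honest} if $x_0$ is its seed and
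\begin{equation}\label{eq:rule}
x_t=\begin{cases}(t,x_{t-1},y^1_{t-1},\dots,y^\Delta_{t-1})&\text{if }\nxt(x_{t-1})=t,\\ x_{t-1}&\text{otherwise.}\end{cases}
\end{equation}
Its output is $\out(x_T)$. For sinkless orientation, this output is the port of an outgoing edge. A \emph{conflict} occurs if, for some $i$, both $o$ and its neighbor at port $i$ output $i$. A conflict is a failure for either problem.

A \emph{strategy} assigns to each history $x$ a distribution $\pi(\cdot\mid x)$ on histories $y$, in such a way that the law of $(y_0,\dots,y_t)$ depends only on $(x_0,\dots,x_t)$. Equivalently, $y_t$ is drawn after seeing $x$ up to time $t$ and $y$ up to time $t-1$. The strategy is \emph{strict} if this law depends only on $(x_0,\dots,x_{t-1})$. The strategies form a compact convex polytope.

Fix strategies $\pi=(\pi_1,\dots,\pi_\Delta)$. For a finite subtree $S$ of $\tree$, let $\Pr_S$ refer to the following experiment. The nodes of $S$ are honest, with independent seeds drawn from $\mu$. A node outside $S$ that is joined to $v\in S$ by an edge of color $i$ is a \emph{puppet}. It responds to the history of $v$ according to $\pi_i$, using its own coins. At each time the honest nodes move first, and then the puppets. Thus the probability of an outcome that obeys~\eqref{eq:rule} on $S$ is a product, with one factor $\mu(\cdot)$ for each node of $S$ and one factor $\pi_i(\cdot\mid\cdot)$ for each puppet.

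Let $\beta^\pi_i(y\mid x)$ be the probability that an honest node has history $y$ when it is shown the history $x$ at port $i$ and has puppets at its other ports. Explicitly,
\[
\beta_i^\pi(y\mid x)=\mu(y_0)\sum_{(z^j)_{j\neq i}}\ \prod_{j\neq i}\pi_j(z^j\mid y),
\]
where the sum is over the tuples for which $y$ obeys~\eqref{eq:rule} with $x$ at port $i$ and $z^j$ at port $j$. This is a strict strategy, and it depends continuously on $\pi$.

\subsection{Puppets that Force a Conflict}

We say that a history $x$ \emph{beats} a history $y$ \emph{on color $i$} if $\out(x_T)=i\neq\out(y_T)$. Two histories cannot beat each other on the same color.

\begin{lemma}\label{lem:game}
For every $\pi$ and $i$, there is a strategy $\pi_i'$ such that
\begin{equation}\label{eq:response}
\pi_i'(y\mid x)\le L\,\beta_i^\pi(y\mid x)\ \text{ for all }x,y,
\qquad\text{and}\qquad
\sum_{x\text{ beats }y\text{ on }i}\beta_i^\pi(x\mid y)\,\pi'_i(y\mid x)\le\frac1{4\Delta}.
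\end{equation}
\end{lemma}

\begin{proof}
Let two players respond to each other, both according to $\beta_i^\pi$. A \emph{position} is a pair of partial histories of equal length that has positive probability. Since the strategy is strict, the two next moves are independent given the position.

We define by backward induction when a player is \emph{doomed}. At a final position, a player is doomed if it does not beat the other on color $i$. At any other position, call a move of a player \emph{strong} if, after this move and the opponent's random simultaneous move, the player is doomed with probability less than $\theta$. The player is doomed at the position if its strong moves have total probability at most $2\theta$.

At every position, at least one player is doomed. This is clear at final positions. Elsewhere, suppose that the strong moves of the two players have probabilities $p,q>2\theta$. By induction, every pair of strong moves dooms one of the players. Hence $pq\le p\theta+q\theta<pq$, a contradiction. The initial position is symmetric, so both players are doomed there.

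The strategy $\pi_i'$ is for the second player, who now sees the first player's move before making its own. As long as the first player is doomed and its move is not strong, the second player draws its move from $\beta_i^\pi$ conditioned on the first player remaining doomed. After a strong move, or a move of probability zero, it follows $\beta_i^\pi$ to the end.

Each conditioning multiplies probabilities by at most $1/\theta$. It has no effect when the second player is asleep, because its move is then forced. The remaining steps are time $0$ and at most $k$ wake-ups, which gives the first inequality. A doomed first player makes a strong move with probability at most $2\theta<1$, and hence never when its move is forced. It therefore escapes with probability at most $2\theta(k+1)=1/(4\Delta)$, which gives the second inequality.
\end{proof}

\begin{lemma}\label{lem:fixed}
There is a choice of $\pi$ such that $\Pr_{\{o\}}[\text{conflict}]\ge 3/4$ and such that, for every finite subtree $S\ni o$ and every event $E$ determined by the histories of $o$ and its neighbors,
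\begin{equation}\label{eq:transfer}
\Pr\nolimits_{\{o\}}[E]\le L^{|S|-1}\Pr\nolimits_S[E].
\end{equation}
\end{lemma}

\begin{proof}
Let $\Phi(\pi)$ be the set of tuples $\pi'$ of strategies that satisfy~\eqref{eq:response} for all $i$. It is nonempty by Lemma~\ref{lem:game}. The constraints are weak inequalities, linear in $\pi'$ and continuous in $(\pi,\pi')$. So $\Phi$ has convex values and a closed graph, and Kakutani's theorem~\cite{Kak41} yields $\pi\in\Phi(\pi)$.

Under $\Pr_{\{o\}}$, the histories $x$ of $o$ and $y$ of its $i$-th neighbor have joint law $\beta_i^\pi(x\mid y)\,\pi_i(y\mid x)$. By a union bound, with probability at least $3/4$ there is no $i$ such that $o$ beats its $i$-th neighbor on color $i$. Taking $i$ to be the output of $o$, we get a conflict.

To obtain~\eqref{eq:transfer}, add the nodes of $S$ one at a time. Making a puppet honest, and summing over the histories of its new puppets, replaces one factor $\pi_i(y\mid x)$ by $\beta_i^\pi(y\mid x)\geq\pi_i(y\mid x)/L$.
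\end{proof}

We fix this $\pi$ for the rest of the section.

\subsection{How Far Information Travels}

We define recursively when a state held by $v$ \emph{reaches} a node $w$. It always reaches $v$. For $w\ne v$, let $u$ be the neighbor of $v$ in the direction of $w$. The state reaches $w$ if, at one of the wake-ups of $v$ that it records, the state read from $u$ reaches $w$. A state that reaches $w$ also reaches all nodes between $v$ and $w$. If $v$ is honest, its later states reach $w$ as well.

\begin{lemma}\label{lem:local}
Let $S$ be a subtree of honest nodes and let $W$ be a set of neighbors of $S$ outside $S$. Let the other neighbors of $S$ be puppets. Fix the seeds of $S$ and the coins of these puppets. Suppose that, for some behavior of $W$, the state of $v\in S$ at time $t$ reaches no node of $W$. Then the history of $v$ up to time $t$ is the same for every behavior of $W$.
\end{lemma}

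\begin{proof}
We use induction on $t$, the case $t=0$ being clear. By induction, the history of $v$ up to time $t-1$ does not depend on $W$. Neither do the histories of its puppets up to that time, nor whether $v$ wakes up at time $t$. Suppose that it does. Then $v$ has no neighbor in $W$. If the state of a neighbor $u\in S$ at time $t-1$ reached some $w\in W$, then the new state of $v$ would reach $w$, either through $u$ or because an earlier state of $v$ already did. So, by induction, none of the states that $v$ reads depends on $W$.
\end{proof}

A \emph{block} of length $r$ is a path $v_0,v_1,\dots,v_{r+1}$ in which the \emph{inner} nodes $v_1,\dots,v_r$ are honest and all their neighbors off the path are puppets. The \emph{$j$-th state} of a node is its state after its $j$-th wake-up, or its final state if it wakes up fewer than $j$ times. The $0$-th state is the seed. A block is \emph{$j$-sealed} if the $j$-th state of some inner node reaches neither $v_0$ nor $v_{r+1}$. The first such node is the \emph{witness}, and the value of $\nxt$ at its $j$-th state is the \emph{alarm} of the block.

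By Lemma~\ref{lem:local}, whether a block is $j$-sealed, and its alarm, depend only on the seeds of its inner nodes and the coins of their puppets off the path. They are therefore independent for blocks with disjoint sets of inner nodes. They are identically distributed for blocks with the same sequence of edge colors.

\begin{lemma}\label{lem:seal}
There is an $r$ with $1\le r\le C\tow k$, depending only on $k$ and $\Delta$, such that every block of length $r$ is $k$-sealed with probability at least $1-B^{-r}$.
\end{lemma}

\begin{proof}
Let $B_j=6^{k-j}B$. We define $r_j$ such that a block of length $r_j$ fails to be $j$-sealed with probability at most $B_j^{-r_j}$. Every block is $0$-sealed, so we take $r_0=1$. Given $r_j$, put
\[
\varepsilon=B_j^{-r_j},\qquad m=2\Delta^{r_j+1}/\varepsilon,\qquad r_{j+1}=m\,r_j,
\]
and cut the inner nodes of a block of length $r_{j+1}$ into $m$ sub-blocks of length $r_j$.

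A \emph{valley} consists of three $j$-sealed sub-blocks, not necessarily consecutive, whose witnesses $u,v,w$ appear in this order and whose alarms satisfy $\tau_v\le\min\{\tau_u,\tau_w\}$. A valley makes the whole block $(j+1)$-sealed. Indeed, if $\tau_v=\infty$, then the $(j+1)$-th state of $v$ is its $j$-th state. Otherwise, suppose that it reaches the end of the block beyond $u$. Then a state held by $u$ before time $\tau_v\le\tau_u$ reaches that end. So the $j$-th state of $u$ does too, contrary to the choice of $u$. The same argument applies to $w$.

Sort the sub-blocks into at most $\Delta^{r_j+1}$ classes by their sequences of edge colors, and condition on which sub-blocks are $j$-sealed. If a class has $g$ sealed members, their alarms are independent and identically distributed. With ties broken at random, their relative order is a uniform permutation. A permutation with no valley first increases and then decreases, and there are at most $2^g$ of these. So the class contains no valley with probability at most
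\[
\frac{2^g}{g!}=\varepsilon^g\,\frac{(2/\varepsilon)^g}{g!}\le\varepsilon^ge^{2/\varepsilon}.
\]
Each sub-block is unsealed with probability at most $\varepsilon$. We multiply over the classes and sum over the $2^m$ possible sets of sealed sub-blocks. The probability that there is no valley is then at most
\[
2^m\varepsilon^m\exp\bigl(2\Delta^{r_j+1}/\varepsilon\bigr)=(2e\varepsilon)^m\le 6^mB_j^{-r_{j+1}}\le B_{j+1}^{-r_{j+1}}.
\]
Finally, $r_{j+1}=2r_j\Delta^{r_j+1}B_j^{r_j}\le C^{r_j}$, so $r=r_k$ is as required.
\end{proof}

\subsection{Back to Real Executions}

Let $r$ be as in Lemma~\ref{lem:seal}, let $S$ be the ball of radius $r+1$ around $o$, and let $N=L^{|S|}$.

\begin{lemma}\label{lem:force}
With probability at least $1/(2N)$, independent seeds drawn from $\mu$ on $S$ cause a conflict whatever the nodes outside $S$ do.
\end{lemma}

\begin{proof}
Let $F$ be the event that, for some path $o,u_1,\dots,u_{r+2}$, the final state of $u_1$ reaches $u_{r+2}$. Fix such a path, and consider the experiment in which $o,u_1,\dots,u_{r+1}$ are the honest nodes. If the final state of $u_1$ reaches $u_{r+2}$, then so do the final states of $u_2,\dots,u_{r+1}$, and the block $u_1,\dots,u_{r+2}$ is not $k$-sealed. Applying~\eqref{eq:transfer} to each path separately, and then Lemma~\ref{lem:seal}, we get
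\[
\Pr\nolimits_{\{o\}}[F]\le\Delta^{r+2}L^{r+1}B^{-r}\le 4^{-r}\le 1/4.
\]
Let $E$ be the event that there is a conflict and $F$ does not occur. Then $\Pr_{\{o\}}[E]\ge1/2$, so $\Pr_S[E]\ge1/(2N)$ by~\eqref{eq:transfer}. On $E$, no final state of $o$ or of a neighbor of $o$ reaches a node outside $S$. Indeed, the neighbor of $o$ in the direction of such a node would reach it too, and $F$ would occur. Now apply Lemma~\ref{lem:local} with $W$ the set of all neighbors of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $n\ge N^6$, and take $N^2$ disjoint pools of $N^4$ identifiers each. For each pool, apply Lemma~\ref{lem:force} with $\mu$ given by a uniform identifier from the pool and uniform random bits. Two identifiers in $S$ coincide with probability at most $|S|^2/N^4\le1/(4N)$. Hence there is an injective assignment of identifiers from the pool to $S$ for which the random bits force a conflict with probability at least $1/(4N)$.

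For each pool, take a copy of $S$ with these identifiers, together with its outside neighbors. Each copy has at most $(\Delta+1)|S|\le N$ nodes. Join the copies in a chain through their leaves, attach a path to bring the number of nodes to $n$, and hand out the unused identifiers arbitrarily. The result is a tree of maximum degree $\Delta$. The copies force conflicts independently, so the algorithm succeeds on it with probability at most $e^{-N/4}<1/3$, a contradiction.

Since $|S|\le\Delta^{r+2}$, we conclude that $n<L^{6\Delta^{r+2}}\le C^{C^r}\le C\tow(k+2)$. Thus $\log^*n\le k+\log^*C+O(1)$. As $C=(k\Delta)^{O(k)}$, we have $\log^*C\le\log^*(k\Delta)+O(1)$.
\end{proof}

\section{Distributed $\Delta$-Coloring}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. Degrees are bounded by a constant throughout, and hidden constants may depend on it. The proof has two parts.
\begin{itemize}
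\item First, we give every node of large constant degree an edge of its own. This takes $O(\log^*n)$ phases of $O(1)$ awake rounds each. In every phase, the number of edges available to each unfinished cluster grows exponentially in its square root.
\item Second, we reduce both problems to a constant number of such assignments, using $O(\log^*n)$ further rounds in which all nodes stay awake.
\end{itemize}

\subsection{Assigning Edges to Nodes}

\begin{lemma}\label{lem:assign}
In a loopless multigraph of bounded degree with at most $n$ nodes, one can deterministically assign to every node of degree at least $288$ an incident edge, no edge being assigned twice, with awake complexity $O(\log^*n)$ and round complexity $\poly\!\log n$.
\end{lemma}

\begin{proof}
A phase has parameters $m\ge12$, $D=2m^2$, and $h$, which all nodes can compute. At its start, the following holds.
\begin{itemize}
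\item There are disjoint \emph{clusters}, each a rooted tree of depth at most $h$. Every node of degree at least $288$ outside the clusters has been assigned an edge, and no assigned edge belongs to the tree of a cluster.
\item Each cluster has a list of $D$ distinct \emph{links}. These are unassigned edges, each with a designated end in the cluster, that belong to the tree of no cluster. The nodes of a cluster know its tree and its list.
\end{itemize}
An edge is a link of at most two clusters. Initially $m=12$, $h=0$, and each node of degree at least $288$ is a cluster by itself. In a rooted tree of depth at most $h$ known to its nodes, data can be gathered at the root and broadcast back in $O(h+1)$ rounds, of which each node is awake for $O(1)$~\cite{BM21}. We use this freely. A phase has four steps.

\emph{Step 1: fixing dates.} An edge listed by two clusters, at positions $i$ and $j$ in the order of their root identifiers, gets the \emph{date} $(i,j)$. An edge listed by only one cluster, at position $i$, gets the date $(i,i)$. The $D^2$ possible dates are ordered lexicographically. Within a cluster, only the links at positions $i$ and $j$ can have date $(i,j)$, so at least $m^2$ different dates occur.

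Each cluster keeps one link per date and sorts these links by the depth-first preorder of their designated ends. By the Erd\H{o}s--Szekeres theorem~\cite{ES35}, a sequence of $m^2$ distinct values has a monotone subsequence of length $m$. The cluster \emph{selects} $m$ links whose dates form such a subsequence. Consider the walk in the tree that visits their ends in order of date. Every subtree is an interval of the preorder, so this walk traverses each edge at most twice.

\emph{Step 2: the tournament.} Each date has a slot of $2h+1$ rounds. Each cluster moves a token along its walk, so that the token is at the end of each selected link in the last round of that link's slot. The schedule is known within the cluster, and each node is awake for $O(1)$ rounds of it.

Every cluster starts \emph{alive}, with weight~1. At the date of an edge $e$, the following happens.
\begin{itemize}
\item If two alive clusters have selected $e$, they play a \emph{match}. The heavier one, with ties broken by identifier, dies and becomes a child of the other through $e$. The winner adds the loser's weight to its own.
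\item If exactly one alive cluster has selected $e$, then $e$ is a \emph{gift} to that cluster.
\end{itemize}
Winning a match at least doubles the weight. No edge is a gift twice, and no edge is both a gift and a match edge.

\emph{Step 3: forming groups.} A surviving cluster and its descendants form a \emph{group}, and the weight of the survivor is the number of clusters in the group. The cluster trees and the match edges form a spanning tree of the group. Dates of death increase from child to parent, so this tree has depth $O(D^2(h+1))$. In each match, the loser passes on the description of itself and its descendants, so the survivor's token knows the whole group. Running the schedule of Step~2 backwards, and then broadcasting within the clusters, gives this knowledge to all nodes of the group.

A group is \emph{lucky} if its survivor has at least two gifts, and we then fix a \emph{first} and a \emph{second} gift. The other groups are \emph{large}. The survivor of a large group has won at least $m-1$ matches, so the group contains at least $2^{m-1}$ clusters.

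\emph{Step 4: forming new clusters.} If the first gift of a lucky group is a link of some cluster in a large group, then the lucky group attaches itself to that large group through this edge. Otherwise, the lucky group \emph{finishes}. The designated end of its first gift is assigned that gift, and every other node is assigned the first edge on its tree path to that end. The new clusters are the large groups together with their attached groups. They have depth $O(D^2(h+1))$.

Every edge that has just been assigned, or that belongs to a new tree, is an old tree edge, a match edge, or a first gift, and no such edge is used twice. Every other old link may therefore serve as a link again.

Consider a large group with $s\ge2^{m-1}$ clusters and $a$ attached groups. Its clusters have at least $sD/2$ distinct links. Exactly $s-1$ of them are match edges, so at least $s$ are not. Of these, exactly $a$ are first gifts. The second gifts of the attached groups are also $a$ distinct edges that may serve as links. So the new cluster has at least
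\[
\max\{s-a,\,a\}\ge s/2\ge2^{m-2}
\]
edges from which to choose its links.

Let $M=\max\{12,\lceil\log_2n\rceil+2\}$. The invariant now holds with $m'=\min\{M,\lfloor2^{(m-3)/2}\rfloor\}$ in place of $m$. The values of $m$ are $12,22,724,\dots$, and they reach $M$ after $O(\log^*n)$ phases. In the phase with $m=M$ there is no large group, since $2^{M-1}>n$, so all groups finish. Each phase costs $O(1)$ awake rounds, which gives the awake bound.

A phase lasts $O(m^4(h+1))$ rounds and multiplies $h+1$ by $O(m^4)$. From $724$ on, each value of $m$ below the cap is at least the square of the preceding one, so the product of all the values is $O(M^3)$. The total number of rounds is thus $2^{O(\log^*n)}M^{12}=\poly\!\log n$.
\end{proof}

We will apply Lemma~\ref{lem:assign} to \emph{virtual} multigraphs. In these, each node of $G$ hosts $O(1)$ virtual nodes, and adjacent virtual nodes have hosts within a constant distance $c$. A virtual round is simulated by $2c$ rounds. The hosts of the awake virtual nodes flood their messages to distance $c$, and then their next awake rounds. A node of $G$ takes part only if a virtual node hosted within distance $c$ of it is awake. Both complexities grow by a constant factor.

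\subsection{From Edges to Colors}

In a graph of bounded degree, one can compute a maximal independent set, a $(\Delta+1)$-coloring, and a $2\Delta$-edge-coloring in $O(\log^*n)$ rounds~\cite{Lin92}. For a constant $\rho$, take a maximal set of \emph{centers} at pairwise distance more than $2\rho$, and let every node join a nearest center, with ties broken by identifier. We call the result a \emph{$\rho$-partition}. Each part is connected, has radius at most $2\rho$, and contains the ball of radius $\rho$ around its center. It is computed in $O(\log^*n)$ rounds.

Sinkless orientation now follows as in~\cite{BKK23}. Take a $9$-partition. A part that contains a cycle orients the cycle consistently and orients its other nodes towards it. A part that contains a node of degree at most~2 orients its nodes towards that node. Every other part induces a tree with at least $2^9$ nodes, all of degree at least~3 in $G$, so more than $288$ edges leave it. Lemma~\ref{lem:assign}, applied to the multigraph of the parts, gives it an outgoing edge, towards which it orients its tree. All remaining edges are oriented arbitrarily.

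From now on $G$ contains no $K_{\Delta+1}$. In this subsection, \emph{block} has its usual meaning of a bridge or a maximal 2-connected subgraph. A \emph{Gallai tree} is a connected graph whose blocks are cliques or odd cycles.

\begin{lemma}[Borodin~\cite{Bor77}; Erd\H{o}s, Rubin, and Taylor~\cite{ERT79}]\label{lem:ert}
Let every node of a connected graph have a list of at least as many colors as its degree. If some list is longer than the degree, or if the graph is not a Gallai tree, then the graph can be properly colored from the lists.
\end{lemma}

Call a connected set $X$ of nodes \emph{rigid} if $G[X]$ is a Gallai tree and all nodes of $X$ have degree $\Delta$ in $G$. Connected subsets of rigid sets are rigid. An \emph{exit} of $X$ is a node of $X$ with a neighbor outside $X$.

\begin{lemma}\label{lem:rigid}
Let $X$ be rigid.
\begin{enumerate}
\item[(a)] $X$ has at least $|X|/4$ exits.
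\item[(b)] Suppose that $X$ contains a ball of radius~2 of $G$, and let $z$ be an exit. Then some $v\in X$ has two non-adjacent neighbors $a,b\in X$ such that $v$ and $z$ lie in one component of $G[X]-\{a,b\}$, and every component of this graph contains an exit of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $|X|\ge2$. A node that is not a cut vertex of $G[X]$ lies in a single block, which is a cycle or a clique on at most $\Delta$ nodes. It has at most $\Delta-1$ neighbors in $X$, so it is an exit.

(a) Consider the tree of incidences between the nodes and the blocks of $G[X]$. Its leaves are exits. If there are $\lambda$ leaves, then the degrees that are at least~3 in this tree sum to at most $3\lambda$. A node that is not an exit has at least three neighbors in $X$. So it lies in at least three blocks, or in a block with at least three nodes. There are therefore at most $3\lambda$ such nodes.

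(b) Let $c$ be the center of the ball. Let $P$ be a shortest path from $z$ to $c$ in $G[X]$, and let $w$ be the only neighbor of $c$ on $P$. If $c$ has two non-adjacent neighbors $a,b$ other than $w$, take $v=c$.

Otherwise, $c$ and its neighbors other than $w$ form a clique $K$ on $\Delta$ nodes. The block containing $K$ is a clique, and hence equals $K$. Take distinct $v,b\in K\setminus\{c\}$, and let $a\in X$ be the neighbor of $v$ outside $K$. No path of $G[X]$ leaves a block and returns to it at another node. So $a$ is not adjacent to $b$ and does not lie on $P$. In both cases, $z$ is connected to $v$ in $G[X]-\{a,b\}$.

The component of $v$ thus contains the exit $z$. In any other component, take a node farthest from $\{a,b\}$ in $G[X]$. Deleting it leaves every other node connected to the path $a,v,b$. So it is not a cut vertex, and it is an exit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
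It remains to treat $\Delta$-coloring. Compute a $2$-partition of $G$, and call its parts \emph{cells}. A cell has at most $\Delta^5$ nodes, so the adjacency graph $H$ of the cells has maximum degree at most $d=\Delta^6$. Compute a $\rho$-partition of $H$, for a constant $\rho$ chosen below, and call its parts \emph{regions}. We view a region also as a set of nodes of $G$. Each region has a rooted spanning tree in $H$ of depth at most $2\rho$.

In a rigid region, let $X_i$ be the union of the cells at distance at most $i\le\rho$ in $H$ from the central cell. This set is rigid, so Lemma~\ref{lem:rigid}(a) gives $|X_{i+1}|\ge(1+\frac1{4\Delta})|X_i|$ for $i<\rho$. The spanning tree therefore has at least $(1+\frac1{4\Delta})^\rho/(\Delta^5(2\rho+1))$ leaves. Choose $\rho$ so that this is at least $288^{2d}$. Each rigid region takes exactly $288^{2d}$ of its leaf cells as \emph{candidates}.

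Color the edges of $H$ properly with $2d$ colors, and treat the resulting matchings in turn. For each matching, every rigid region splits its remaining candidates into batches of $288$, and each batch keeps one candidate, as follows. If some candidate of the batch is not matched to a candidate of another batch, the batch keeps one such candidate. Every other batch has degree $288$ in the virtual multigraph formed by the batches and the matching edges between them. It receives an edge by Lemma~\ref{lem:assign}, and keeps its own end of that edge. No two of the kept candidates are matched to each other. After all $2d$ matchings, each rigid region has exactly one \emph{chosen} cell, and no two chosen cells are adjacent.

In each chosen cell, apply Lemma~\ref{lem:rigid}(b) with an exit $z$ that is adjacent to the parent cell. Give color~1 to $a$ and $b$. This partial coloring is proper. Among the components of the rest of the cell, the one that contains $v$ and $z$ stays in its region. Every other component has a neighbor in an unchosen cell, and moves to the region of one such neighbor. Chosen cells are leaves, so the modified regions partition the uncolored nodes into connected sets of constant size.

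Each modified region contains a whole non-rigid region, or else a node $v$ with two neighbors of color~1. Given any proper extension of the coloring outside a modified region, let each of its nodes list the colors in $\{1,\dots,\Delta\}$ that its colored neighbors do not use. Every list is at least as long as the node's degree within the region. It is strictly longer at $v$, and at any node of degree less than $\Delta$ in $G$. If there is no node of either kind, then the region does not induce a Gallai tree. By Lemma~\ref{lem:ert}, the coloring extends to the region. So we color the adjacency graph of the modified regions with $O(1)$ colors, and extend the coloring one class at a time.

The algorithm makes $2d$ calls to Lemma~\ref{lem:assign}, and everything else takes $O(\log^*n)$ rounds.
\end{proof}

\section{Conclusion}

For constant $\Delta\ge3$, the worst-case awake complexity of coloring jumps from $O(1)$ with $\Delta+1$ colors to $\Theta(\log^*n)$ with $\Delta$ colors, with or without randomization. Our upper bound says nothing about large degrees, where the dependence on $\Delta$ remains to be determined. Nor does it provide the third guarantee of~\cite{DFRZ24}. Can a randomized $\Delta$-coloring algorithm for bounded-degree graphs combine $O(\log^*n)$ awake complexity with constant node-averaged round complexity? Finally, sinkless orientation is the basic hard instance of the distributed Lov\'asz Local Lemma. Do $O(\log^*n)$ awake rounds suffice for all bounded-degree instances under a polynomial criterion?

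\begin{thebibliography}{99}

\bibitem{AMP24} J. Augustine, W. K. Moses Jr., and G. Pandurangan. Awake complexity of distributed minimum spanning tree. In \emph{SIROCCO}, 2024. arXiv:2204.08385.

\bibitem{BFOR24} A. Balliu, P. Fraigniaud, D. Olivetti, and M. Rabie. Solving sequential greedy problems distributedly with sub-logarithmic energy cost. arXiv:2410.20499, 2024.

\bibitem{BKK23} A. Balliu, J. H. Korhonen, F. Kuhn, H. Lievonen, D. Olivetti, et al. Sinkless orientation made simple. In \emph{SOSA}, 2023. arXiv:2108.02655.

\bibitem{BM21} L. Barenboim and T. Maimon. Deterministic logarithmic completeness in the distributed sleeping model. In \emph{DISC}, 2021. arXiv:2108.01963.

\bibitem{Bor77} O. V. Borodin. Criterion of chromaticity of a degree prescription. In \emph{Abstracts of the IV All-Union Conference on Theoretical Cybernetics}, 1977.

\bibitem{BBN25} Y. Bourreau, S. Brandt, and A. Nolin. Faster distributed $\Delta$-coloring via a reduction to MIS. arXiv:2508.01762, 2025.

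\bibitem{BCG22} S. Brandt, Y.-J. Chang, J. Greb\'ik, C. Grunau, V. Rozho\v{n}, and Z. Vidny\'anszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. In \emph{ITCS}, 2022. arXiv:2106.02066.

\bibitem{BFH16} S. Brandt, O. Fischer, J. Hirvonen, B. Keller, T. Lempi\"ainen, J. Rybicki, J. Suomela, and J. Uitto. A lower bound for the distributed Lov\'asz local lemma. In \emph{STOC}, 2016.

\bibitem{CDH18} Y.-J. Chang, V. Dani, T. P. Hayes, Q. He, W. Li, and S. Pettie. The energy complexity of broadcast. In \emph{PODC}, 2018.

\bibitem{CKP16} Y.-J. Chang, T. Kopelowitz, and S. Pettie. An exponential separation between randomized and deterministic complexity in the LOCAL model. In \emph{FOCS}, 2016. arXiv:1602.08166.

\bibitem{CGP20} S. Chatterjee, R. Gmyr, and G. Pandurangan. Sleeping is efficient: MIS in $O(1)$-rounds node-averaged awake complexity. In \emph{PODC}, 2020. arXiv:2006.07449.

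\bibitem{DFRZ24} F. Dufoulon, P. Fraigniaud, M. Rabie, and H. Zheng. Distributed coloring in the SLEEPING model. arXiv:2405.10058, 2024.

\bibitem{DPR26} F. Dufoulon, G. Pandurangan, and P. Robinson. Tight energy lower bounds for distributed graph algorithms. In \emph{DISC}, 2026. arXiv:2608.18992.

\bibitem{ERT79} P. Erd\H{o}s, A. L. Rubin, and H. Taylor. Choosability in graphs. \emph{Congressus Numerantium}, 26:125--157, 1979.

\bibitem{ES35} P. Erd\H{o}s and G. Szekeres. A combinatorial problem in geometry. \emph{Compositio Mathematica}, 2:463--470, 1935.

\bibitem{FJR26} T. Fages, C. Johnen, and M. Rabie. Introducing the self-stabilizing SLEEPING model. arXiv:2608.23044, 2026.

\bibitem{GHKM18} M. Ghaffari, J. Hirvonen, F. Kuhn, and Y. Maus. Improved distributed $\Delta$-coloring. In \emph{PODC}, 2018. arXiv:1803.03248.

\bibitem{GS17} M. Ghaffari and H.-H. Su. Distributed degree splitting, edge coloring, and orientations. In \emph{SODA}, 2017.

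\bibitem{GGL98} O. Goldreich, S. Goldwasser, and N. Linial. Fault-tolerant computation in the full information model. \emph{SIAM Journal on Computing}, 27(2):506--544, 1998.

\bibitem{Kak41} S. Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8(3):457--459, 1941.

\bibitem{Lin92} N. Linial. Locality in distributed graph algorithms. \emph{SIAM Journal on Computing}, 21(1):193--201, 1992.

\bibitem{Mar16} A. S. Marks. A determinacy approach to Borel combinatorics. \emph{Journal of the American Mathematical Society}, 29(2):579--600, 2016.

\bibitem{Waw27} W. Wawrzyniak. Nearly optimal awake complexity of self-stabilizing maximal matching. arXiv:2612.45678.

\end{thebibliography}

\end{document}
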